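\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TSL}{T_{\mathrm{SL}}}
\newcommand{\lgeo}{l_{\mathrm{geo}}}

\title{Short Proofs of the Speed Limits for Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time needed to train a neural network is at least the squared Wasserstein distance covered by its weights divided by the dissipation. Seroussi, Alemi, Helias and Ringel found that training in the Neural Tangent Kernel (NTK) regime with a power-law spectrum attains this limit up to a constant if the initial residue is spread evenly enough over the modes. Otherwise it misses the limit by a power of the training time. We prove their scaling laws in a few lines, using two power sums and a geometric series. A further short step gives the exact prefactors. We also prove the speed limit itself directly from the path definition of entropy production, without the Fokker--Planck equation or the Benamou--Brenier formula.
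\end{abstract}

\section{Introduction}

Changing a probability distribution in finite time has an entropic cost. For overdamped Langevin dynamics, the least possible cost is set by the Wasserstein-2 distance between the endpoints \cite{Aurell,DechantSakurai,VuSaito}. At a given cost, this is a lower bound on the duration of the process, known as a thermodynamic speed limit.

Seroussi et al.\ \cite{SAHR} asked how close neural networks come to this limit. Their paper has no numbered theorems. Its main finding is the dichotomy between efficient and inefficient training in the NTK regime \cite{Jacot}, which we state as Theorem~\ref{thm:ntk}. The speed limit against which efficiency is measured is Theorem~\ref{thm:sl}. We prove both.

The dichotomy is derived in \cite{SAHR} by replacing spectral sums with integrals, changing variables, and examining the endpoints. The comparison of path lengths uses incomplete gamma functions and a heuristic cutoff. We know of no other derivation, although loss asymptotics under power laws are studied in \cite{VY}. The usual proof of the speed limit \cite{Aurell,DechantSakurai,VuSaito}, followed for learning in \cite{SAHR,Okanohara}, has two substantial steps. It first identifies entropy production with the kinetic action of the Fokker--Planck velocity field. It then compares this action with the transport cost, by the Benamou--Brenier formula \cite{BB} or, alternatively, by Hamilton--Jacobi duality \cite{GKO}.

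The simplifications offered here are as follows.
\begin{itemize}
\item The speed limit needs neither of these steps. It\^o's formula and Jensen's inequality bound the change of one observable, and independent replicas turn this into the Wasserstein bound. No density is differentiated and no boundary terms arise.
\item The dichotomy needs no integrals. At the training time considered in \cite{SAHR}, every mode has covered a fixed fraction of its way, so all time-dependent factors can be dropped.
\item The path length is bounded by a geometric series over dyadic blocks of modes.
\item The same arguments remove a restriction on the exponents and settle the threshold case, where the inefficiency is logarithmic.
\end{itemize}

\section{The speed limit of training}

We set the learning rate to one and let the weights $\btheta\in\mathbb{R}^P$ obey
\begin{equation}\label{eq:sde}
d\btheta(t)=\bb(\btheta(t),t)\,dt+\sqrt{2\beta^{-1}}\,d\bB(t),\qquad 0\le t\le T,
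\end{equation}
where $\bB$ is a standard Brownian motion. The law of $\btheta(t)$ is $p_t$. For a loss $\cL$, Langevin training has $\bb=-\nabla V$ with $V=\|\btheta\|^2+\cL$, and gradient flow has $\bb=-\nabla\cL$ with $\beta^{-1}=0$. In the presence of noise we allow any measurable, locally bounded force. We assume only that the processes under discussion exist up to time $T$.

\subsection{Entropy production and time reversal}

Let $\PP$ be the law of the training path. To define the reverse law $\QQ$, start from $p_T$, run \eqref{eq:sde} with the force $\bb(\cdot,T-t)$, and read the resulting path backward. The entropy production is \cite{Seifert}
\begin{equation}\label{eq:R}
R=\mathrm{KL}(\PP\|\QQ)=\Big\langle\ln\frac{d\PP}{d\QQ}\Big\rangle_{\PP}.
\end{equation}
Factoring each path law into its starting distribution and its conditional law gives the two-term definition in Section 2.1 of \cite{SAHR}. Its expression through free energies is recovered in Appendix~\ref{app:free}. For gradient flow on a $C^1$ loss, $\beta^{-1}R$ stands, as in \cite{SAHR}, for the decrease of the loss,
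\begin{equation}\label{eq:Rflow}
\beta^{-1}R=\big\langle\cL(\btheta(0))-\cL(\btheta(T))\big\rangle .
\end{equation}

\subsection{Speed limit from independent replicas}

We keep the convention of \cite{SAHR} that $\W$ is the \emph{squared} distance. Thus $\W(p,p')$ is the infimum of $\langle\|\btheta-\btheta'\|^2\rangle$ over joint laws with marginals $p$ and $p'$.

\begin{theorem}[Speed limit]\label{thm:sl}
Let $\beta\in(0,\infty]$, and let $p_0$ and $p_T$ have finite second moments. Then $\W(p_0,p_T)\le T\beta^{-1}R$. Whenever $\beta^{-1}R>0$, this reads
\begin{equation}\label{eq:sl}
\boxed{T\ge\TSL\equiv\frac{\W(p_0,p_T)}{\beta^{-1}R}}.
\end{equation}
\end{theorem}

With noise, one cannot prove this by pairing $\btheta(0)$ with $\btheta(T)$, since in equilibrium the weights move although $R=0$. The proof in Appendix~\ref{app:sl} instead shows that every $1$-Lipschitz observable $\varphi$ satisfies
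\begin{equation}\label{eq:obs}
\boxed{\big\langle\varphi(\btheta(T))-\varphi(\btheta(0))\big\rangle\le\sqrt{T\beta^{-1}R}}.
\end{equation}
This bound does not involve the dimension. We apply it to many independently trained networks, and take as observable the distance of their empirical distribution from $p_0$.

The ingredients have earlier sources. Dechant and Sasa \cite{DechantSasa} obtained bounds of the type \eqref{eq:obs} from probability currents. Cancelling the force between a forward and a backward martingale is the idea of Lyons and Zheng \cite{LZ}, also used by Peyre \cite{Peyre} for Carne's bound. The empirical-distance observable comes from Gozlan's work on concentration \cite{Gozlan}, and Lacker and Yeung \cite{LY} developed it into a general tensorization principle. We have not seen these ideas combined to prove \eqref{eq:sl}.

\section{Case study: NTK dynamics}

Take gradient flow from a fixed initial point, with loss $\cL=\frac12\|f-y\|^2$ and a constant Jacobian $J=\partial f/\partial\btheta$. The residue $r=f-y$ obeys $\dot r=-JJ^\top r$, and $\dot{\btheta}=-J^\top r$. Let $\lambda_k$ be the positive eigenvalues of the NTK $JJ^\top$, let $u_k$ be corresponding orthonormal eigenvectors, and put $\Delta_k=u_k\cdot r(0)$. Along the orthonormal vectors $J^\top u_k/\sqrt{\lambda_k}$, the velocity $\dot{\btheta}$ has components $-\sqrt{\lambda_k}\,\Delta_ke^{-\lambda_kt}$. Hence
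\begin{equation}\label{eq:sums}
\W=\sum_k\frac{\Delta_k^2}{\lambda_k}\big[1-e^{-\lambda_kT}\big]^2,\qquad
\beta^{-1}R=\frac12\sum_k\Delta_k^2\big[1-e^{-2\lambda_kT}\big].
\end{equation}
The lengths of the training curve and of the straight segment between its endpoints are
\begin{equation}\label{eq:lengths}
l_\gamma=\int_0^T\Big(\sum_k\lambda_k\Delta_k^2e^{-2\lambda_kt}\Big)^{1/2}dt,\qquad \lgeo=\sqrt{\W}.
\end{equation}

The power-law model of \cite{SAHR} is
\[
\lambda_k=k^{-\alpha},\qquad \Delta_k^2=k^{-\delta},\qquad k=k_\star,\dots,n,
\]
with $k_\star\ge1$ fixed. Constant amplitudes in these two laws only change the units of time and length. We write $F\asymp G$ if $F/G$ stays between positive constants as $n\to\infty$.

\begin{theorem}[Efficiency of NTK training]\label{thm:ntk}
Let $\alpha>0$, $\delta\ge0$, and suppose $s\equiv(1-\delta)/\alpha>-1$.

\noindent{\rm(a)} If $T\asymp\lambda_n^{-1}$, then
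\begin{equation}\label{eq:geo}
\boxed{\W\asymp T^{1+s},\qquad l_\gamma\asymp\lgeo\asymp T^{(1+s)/2}}
\end{equation}
and
\begin{equation}\label{eq:dich}
\boxed{\beta^{-1}R\asymp
\begin{cases}T^s&\delta<1\\ \ln T&\delta=1\\ 1&\delta>1\end{cases}
\qquad\quad
\frac{T}{\TSL}\asymp
\begin{cases}1&\delta<1\\ \ln T&\delta=1\\ T^{-s}&\delta>1\end{cases}}.
\end{equation}

\noindent{\rm(b)} If $T\to\infty$ and $\lambda_nT\to\tau\in(0,\infty)$, then in each of these relations the ratio of the two sides has a finite positive limit. For $s<1$ this also holds with $\tau=0$, that is, for $1\ll T\ll\lambda_n^{-1}$.
\end{theorem}

The efficiency statements of \cite{SAHR} are the cases $0<s<1$ and $-1<s<0$. In the latter case, the inefficiency in (a) grows with the size of the data set as $n^{\delta-1}$.

The reason for the dichotomy can be read off \eqref{eq:sums}. If every eigenvalue satisfies $\lambda_kT\ge c>0$, every square bracket lies between $1-e^{-c}$ and $1$. So for \emph{any} spectrum, with constants depending only on $c$,
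\begin{equation}\label{eq:key}
\boxed{\W\asymp\sum_k\frac{\Delta_k^2}{\lambda_k},\qquad \beta^{-1}R\asymp\sum_k\Delta_k^2}.
\end{equation}
The ratio of these two sums appears in Appendix B of \cite{SAHR} as a description of very late training. The simplification is to notice that it is accurate to a constant factor already at $T\asymp\lambda_n^{-1}$.

{\bf Path length.} For general quadratic losses, the length of the full training curve can exceed the distance between its endpoints by a factor of order $\sqrt{\ln(\lambda_{\max}/\lambda_{\min})}$ \cite{GBR}. To see why no such factor occurs here, we use the standard device of dyadic blocks. The modes in a block relax at comparable rates, and our bounds on the block lengths grow geometrically, so the slowest block dominates. The proof of Theorem~\ref{thm:ntk} is in Appendix~\ref{app:ntk}.

\section{Discussion}

Equation \eqref{eq:key} says that, once the slowest mode is partly learned, $\TSL$ is comparable to the average of the relaxation times $\lambda_k^{-1}$, each weighted by its share of the initial loss. The training time is comparable to the largest relaxation time. Training is therefore efficient exactly when a fixed share of the loss lies in modes whose rates are within a constant factor of the slowest. For a power law this means $\delta<1$. At $\alpha=\delta=1$, a case singled out in \cite{SAHR}, training misses the limit by a factor of order $\ln n$.

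As in the original result, Theorem~\ref{thm:ntk} concerns continuous time and a constant kernel. We have not revisited the linear regression example, the gradient and Hessian expansion of $R$, or the experiments of \cite{SAHR}. Neither theorem depends on them.

\appendix

\section{Derivation of the speed limit}\label{app:sl}

For gradient flow, the Cauchy--Schwarz inequality gives
\[
\|\btheta(T)-\btheta(0)\|^2\le T\int_0^T\|\dot{\btheta}\|^2dt=T\big[\cL(\btheta(0))-\cL(\btheta(T))\big],
\]
and averaging proves Theorem~\ref{thm:sl}. From now on $\beta<\infty$, and we may assume $R<\infty$.

Besides It\^o's formula, we use two textbook facts. First, $D=\sqrt{\W}$ obeys the triangle inequality \cite[Chapter 6]{Villani}. Second, an It\^o integral $M=\sqrt{2\beta^{-1}}\int_0^Th\cdot d\bB$ with $\|h\|\le1$ satisfies
\begin{equation}\label{eq:mart}
\langle M\rangle=0,\qquad \langle e^{aM}\rangle\le e^{a^2T/\beta}\quad\text{for all }a\in\mathbb{R}.
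\end{equation}
The inequality holds because $\exp\big(aM-a^2\beta^{-1}\int_0^T\|h\|^2dt\big)$ has mean one \cite[Section 3.5]{KS}.

\subsection{One observable}

We prove \eqref{eq:obs}. Mollification approximates $\varphi$ uniformly and keeps it $1$-Lipschitz, so we may take $\varphi$ smooth. Define the path functionals
\[
Y=\varphi(\btheta(T))-\varphi(\btheta(0)),\qquad
A=\int_0^T\big(\bb(\cdot,t)\cdot\nabla\varphi+\beta^{-1}\nabla^2\varphi\big)(\btheta(t))\,dt .
\]
Reversing both the path and the protocol changes the sign of $Y$ and preserves $A$. By It\^o's formula, $Y-A$ is therefore an integral as in \eqref{eq:mart} under $\PP$, and $-Y-A$ is one under $\QQ$. Also, $Y$ is integrable under $\PP$ by the moment assumption. Consequently
\[
\langle Y+A\rangle_\PP=2\langle Y\rangle_\PP,\qquad
\big\langle e^{a(Y+A)}\big\rangle_\QQ\le e^{a^2T/\beta}.
\]
With $\rho=d\PP/d\QQ$, Jensen's inequality gives
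\[
2a\langle Y\rangle_\PP-R=\Big\langle\ln\frac{e^{a(Y+A)}}{\rho}\Big\rangle_\PP
\le\ln\big\langle e^{a(Y+A)}\big\rangle_\QQ\le\frac{a^2T}{\beta}.
\]
The choice $a=\beta\langle Y\rangle_\PP/T$ yields $\langle Y\rangle_\PP^2\le T\beta^{-1}R$, which proves \eqref{eq:obs}.

\subsection{Independent replicas}

A family $\Theta=(\btheta^1,\dots,\btheta^N)$ of independent copies obeys an equation of the form \eqref{eq:sde} in $\mathbb{R}^{NP}$. Its path laws are $\PP^{\otimes N}$ and $\QQ^{\otimes N}$, so its entropy production is $NR$. Let $\hat p_\Theta$ put mass $1/N$ at each $\btheta^i$. Pairing equal indices shows that $D(\hat p_\Theta,\hat p_{\Theta'})\le\|\Theta-\Theta'\|/\sqrt N$. Hence
\[
\varphi(\Theta)=\sqrt N\,D(\hat p_\Theta,p_0)
\]
is $1$-Lipschitz. Apply \eqref{eq:obs}, divide by $\sqrt N$, and use the triangle inequality:
\[
D(p_0,p_T)\le\sqrt{T\beta^{-1}R}
+\big\langle D(\hat p_{\Theta(0)},p_0)\big\rangle+\big\langle D(\hat p_{\Theta(T)},p_T)\big\rangle .
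\]
Each of the last two terms vanishes as $N\to\infty$, by the law of large numbers. Indeed, the finite second moment lets us round the samples to a fixed finite set with mean squared error at most $\varepsilon^2$. In the metric $D$, this moves the true law by at most $\varepsilon$, and the empirical law by at most $\varepsilon$ on average. On the finite set, the empirical frequencies converge to the true probabilities, so the mean distance tends to zero. Since $\varepsilon$ is arbitrary, Theorem~\ref{thm:sl} follows. \qed

\subsection{Free energy form}\label{app:free}

This subsection only translates \eqref{eq:R} into the form used in \cite{SAHR} for Langevin training. Let $\cL\ge0$ be smooth, let $p_0=e^{-\beta\|\btheta\|^2}/\cZ_0$ with $\langle\cL(\btheta(0))\rangle<\infty$, and let $\pi=e^{-\beta V}/\cZ_\infty$. Detailed balance states that the path law started from $\pi$ is invariant under time reversal \cite[Chapter 4]{Pavliotis}. Relative to that law, $\PP$ has density $(p_0/\pi)(\btheta(0))$ and $\QQ$ has density $(p_T/\pi)(\btheta(T))$. Thus
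\begin{align*}
R&=\mathrm{KL}(p_0\|\pi)-\mathrm{KL}(p_T\|\pi)\\
&=\ln\cZ_\infty-\ln\cZ_0+\beta\langle\cL(\btheta(0))\rangle-\mathrm{KL}(p_T\|\pi).
\end{align*}
The last divergence is nonnegative and vanishes at equilibrium. Dropping it gives the free energy expression of \cite{SAHR}, with which \eqref{eq:sl} therefore holds at every $T$.

\section{Derivation of the NTK scaling laws}\label{app:ntk}

Put $q=1+\alpha-\delta=\alpha(1+s)>0$.

\subsection{Exponents: proof of Theorem \ref{thm:ntk}(a)}

Since $T\asymp n^\alpha$, there is a constant $c>0$ with $\lambda_kT\ge c$ for all $k\le n$. All brackets in \eqref{eq:sums} lie in $[1-e^{-c},1]$, so
\[
\W\asymp\sum_{k\le n}k^{\alpha-\delta}\asymp n^q,\qquad
\beta^{-1}R\asymp\sum_{k\le n}k^{-\delta}\asymp
\begin{cases}n^{1-\delta}&\delta<1\\ \ln n&\delta=1\\ 1&\delta>1.\end{cases}
\]
Substituting $n\asymp T^{1/\alpha}$ gives \eqref{eq:dich} and the laws for $\W$ and $\lgeo$.

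For $l_\gamma$, note that the modes $m\le k<2m$ have combined speed at most $m^{(1-\alpha-\delta)/2}e^{-t/(2m)^{\alpha}}$. Its integral over $t\ge0$ is $2^\alpha m^{q/2}$. By the triangle inequality, the modes $k\le L$ therefore add at most
\begin{equation}\label{eq:dyadic}
\sum_{m=1,2,4,\ldots\le L}2^\alpha m^{q/2}\le\frac{2^\alpha}{1-2^{-q/2}}\,L^{q/2}
\end{equation}
to the length. Taking $L=n$ gives $\lgeo\le l_\gamma=O(n^{q/2})$, which completes \eqref{eq:geo}. \qed

\subsection{Prefactors and shorter times: proof of Theorem \ref{thm:ntk}(b)}

Let $K=T^{1/\alpha}$, so that $n/K\to\kappa=\tau^{-1/\alpha}\in(0,\infty]$. With $x=k/K$ and $u=t/T$, equations \eqref{eq:sums} and \eqref{eq:lengths} become
\begin{align}
T^{-1-s}\,\W&=\frac1K\sum_kx^{\alpha-\delta}\big[1-e^{-x^{-\alpha}}\big]^2,\label{eq:r1}\\
T^{-s}\beta^{-1}R&=\frac1K\sum_k\tfrac12x^{-\delta}\big[1-e^{-2x^{-\alpha}}\big],\label{eq:r2}\\
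T^{-(1+s)/2}\,l_\gamma&=\int_0^1\Big(\frac1K\sum_kx^{-\alpha-\delta}e^{-2ux^{-\alpha}}\Big)^{1/2}du.\label{eq:r3}
\end{align}
Fix a small $\varepsilon>0$. Restricted to $\varepsilon<x\le1/\varepsilon$, the three sums are Riemann sums of continuous functions on a compact interval, and they converge uniformly in $u$. The remaining modes are bounded uniformly for large $T$:
\begin{itemize}
\item The modes with $x\le\varepsilon$ add $O(\varepsilon^q)$ to \eqref{eq:r1} and, if $\delta<1$, $O(\varepsilon^{1-\delta})$ to \eqref{eq:r2}, because the brackets are at most one. They add $O(\varepsilon^{q/2})$ to \eqref{eq:r3}, by \eqref{eq:dyadic} with $L=\varepsilon K$.
\item For small enough $\varepsilon$, modes with $x>1/\varepsilon$ occur only if $\tau=0$. Then $s<1$, that is, $\alpha+\delta>1$. Since $1-e^{-z}\le z$, every summand is at most $x^{-\alpha-\delta}$, so these modes add $O(\varepsilon^{\alpha+\delta-1})$ to each of the three normalized sums.
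\end{itemize}
Let $T\to\infty$ and then $\varepsilon\to0$, using monotone convergence. It follows that \eqref{eq:r1}, \eqref{eq:r3}, and for $\delta<1$ also \eqref{eq:r2}, converge to the expressions obtained by replacing $\frac1K\sum_k$ with $\int_0^\kappa dx$. These limits are positive, and the bounds for any one small $\varepsilon$ show that they are finite.

It remains to treat $\beta^{-1}R$ for $\delta\ge1$. Put $S(K)=\sum_{k_\star\le k\le K}k^{-\delta}$, and note that $S(\varepsilon K)/S(K)\to1$ for fixed $\varepsilon$. The modes with $x\le\varepsilon$ have brackets in $[1-e^{-2\varepsilon^{-\alpha}},1]$. By the estimates above, all other modes contribute $O(T^s)=o(S(K))$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $\beta^{-1}R/S(K)\to\frac12$. Finally, $S(K)/\ln T\to1/\alpha$ if $\delta=1$, and $S(K)$ has a finite positive limit if $\delta>1$. The statements for $\lgeo$ and $T/\TSL$ follow by taking a square root and a ratio. \qed

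\medskip
In the variable $z=x^{-\alpha}$, the limits of \eqref{eq:r1} and, for $\delta<1$, of \eqref{eq:r2} are
\[
\frac1\alpha\int_\tau^\infty z^{-2-s}\big[1-e^{-z}\big]^2dz
\qquad\text{and}\qquad
\frac1{2\alpha}\int_\tau^\infty z^{-1-s}\big[1-e^{-2z}\big]dz .
\]
At $\tau=0$ these are the integrals in Appendix B of \cite{SAHR}, where the factors in front are omitted. When $T$ is proportional to $\lambda_n^{-1}$, the lower limit $\tau$ must be kept. It changes the prefactors but not the exponents.

\end{document}
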